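\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tA}{\widetilde{\mathcal{A}}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\Ichg}{\mathcal{I}_{\mathrm{chg}}}
\newcommand{\rsc}{\rho_{\mathrm{sc}}}
\newcommand{\bsc}{b_{\mathrm{sc}}}

\title{Scale Localization in Persistent Nonnegative Matrix Factorization\\ via Alternating Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistent nonnegative matrix factorization (pNMF) couples embeddings across a sequence of scales. Zhang and Li showed that, for fixed bases, the effect of a change in graph support decays exponentially along this sequence. Their proof approximates the inverse of a block tridiagonal operator by Chebyshev polynomials. We give a shorter, elementary proof with the same rate and constants. The response is multiplied by two sequences of weights that increase in turn. This makes the coupling error between scales vanish, and one polarization inequality then gives the bound. No polynomial approximation or matrix functional calculus is needed. The argument applies directly to constrained minimizers, so the assumption of interior solutions can be dropped. We also derive the companion bound on adjacent-scale increments from one weighted sum.
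\end{abstract}

\section{Introduction}
Nonnegative matrix factorization (NMF) represents samples as nonnegative combinations of a few basis vectors~\cite{LS}, and a graph penalty can be added to keep neighboring samples close~\cite{Cai}. The pNMF model of Zhang and Li~\cite{ZL} fits one such factorization at each scale where connected components of the data merge, and it penalizes differences between consecutive embeddings.

Because of this coupling, a change in the graph at one scale can move every embedding. The analysis in~\cite{ZL} culminates in a theorem that limits this effect, \emph{Localization Under Support-Changing Perturbations} \cite[Theorem~5.7]{ZL}, which we take as the main theorem of that paper. It bounds the influence of scale $k$ on scale $t$ by $(2/\lambda_3)\overline\rho^{\,|t-k|}$. Here $\lambda_3$ is a regularization parameter, $\overline\rho=(\sqrt{\overline\kappa}-1)/(\sqrt{\overline\kappa}+1)$, and $\overline\kappa$ bounds the condition number of the embedding operator.

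The difficulty lies in obtaining this rate and prefactor. Following Demko, Moss, and Smith~\cite{DMS}, the proof in~\cite{ZL} tracks the bandwidth of matrix powers, builds an approximation of $1/x$ from a Chebyshev polynomial, estimates that polynomial inside and outside $[-1,1]$, and transfers the error to the operator by the spectral theorem. We replace these steps by two elementary estimates of a single inner product.

Our contributions are the following.

\textbullet\enspace We prove the localization theorem at full strength from one self-contained lemma, whose proof consists of comparing coefficients and expanding squares.

\textbullet\enspace We show that the same lemma covers arbitrary active sets. The theorem in~\cite{ZL} assumes interior minimizers, and a separate analysis of reduced operators extends it to minimizers with a common active set. Neither that assumption nor that analysis is needed here.

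\textbullet\enspace We shorten the proof of the other exponential estimate in~\cite{ZL}, the pointwise bound on embedding increments, by removing its comparison argument.

Section~\ref{sec:prelim} recalls the model and discusses earlier decay estimates. Section~\ref{sec:block} proves the lemma, Section~\ref{sec:stability} proves the two theorems, and Section~\ref{sec:conclusion} concludes. No result of~\cite{ZL} is used in the proofs.

\section{Preliminaries and Related Work}
\label{sec:prelim}
We first describe the embedding problem in the notation of~\cite{ZL}, and then relate our argument to existing ones. For vectors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, and subscripts denote blocks. The symbol $\preceq$ denotes the Loewner order, $\gamma_{\min}$ the smallest eigenvalue, and $\kappa_2$ the spectral condition number.

\subsection{The pNMF Embedding Problem}
Let $X\in\mathbb{R}_+^{p\times n}$ have at least two distinct columns. Its selected scales $\varepsilon_1<\cdots<\varepsilon_m$ are the distinct positive edge lengths of a Euclidean minimum spanning tree of the columns. The graph at scale $t$ joins two columns at distance $r\le\varepsilon_t$ with weight $\exp(-r^2/\varepsilon_t^\alpha)$, where $\alpha>0$ is fixed. Its Laplacian is $L_t\succeq0$. For $\lambda_1,\lambda_3>0$ and $\lambda_2\ge0$, pNMF minimizes
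\[
\sum_{t=1}^m\Bigl(\|X-W_tH_t\|_F^2+\lambda_1\operatorname{Tr}(H_tL_tH_t^\top)+\lambda_3\bigl(\|W_t\|_F^2+\|H_t\|_F^2\bigr)\Bigr)+\lambda_2\sum_{t=2}^m\|H_t-H_{t-1}\|_F^2
\]
over $W_t\in\mathbb{R}_+^{p\times d}$ and $H_t\in\mathbb{R}_+^{d\times n}$.

Fix the bases $W_t$, and let $\bh$ and $\bb$ have blocks $\bh_t=\operatorname{vec}(H_t)$ and $\bb_t=\operatorname{vec}(W_t^\top X)$. Up to a constant, the objective is $\langle\bh,\cA\bh\rangle-2\langle\bb,\bh\rangle$, where the symmetric matrix $\cA$ is defined by
\[
\langle\bh,\cA\bh\rangle=\sum_{t=1}^m\Bigl(\|W_tH_t\|_F^2+\lambda_1\operatorname{Tr}(H_tL_tH_t^\top)+\lambda_3\|H_t\|_F^2\Bigr)+\lambda_2\sum_{t=2}^m\|H_t-H_{t-1}\|_F^2.
\]
Every term is nonnegative and involves one scale or two adjacent scales. Hence $\cA$ is block tridiagonal and $\cA\succeq\lambda_3I$.

For any source vector $\bb$, this strongly convex quadratic has a unique minimizer over $\bh\ge0$. It is characterized by the Karush--Kuhn--Tucker (KKT) conditions
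\begin{equation}
\label{eq:kkt}
\bh\ge0,\qquad \br:=\cA\bh-\bb\ge0,\qquad \langle\bh_t,\br_t\rangle=0\quad(1\le t\le m).
\end{equation}
We use these conditions through the usual monotonicity inequality: if $h,r,h',r'\ge0$ and $\langle h,r\rangle=\langle h',r'\rangle=0$, then
\begin{equation}
\label{eq:monotone}
\langle h-h',r-r'\rangle=-\langle h,r'\rangle-\langle h',r\rangle\le0.
\end{equation}

\subsection{Decay Estimates for Banded Operators}
Exponential decay of inverses of band matrices is classical~\cite{Demko}. For a positive definite tridiagonal matrix with condition number $\kappa$, a Neumann series gives the rate $(\kappa-1)/(\kappa+1)$. The sharp rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ was obtained in~\cite{DMS} by polynomial approximation, which also underlies the extensions to block matrices and pseudoinverses in~\cite{Molinari,STA}. Diagonal dominance gives decay as well, but its rate does not suffice for the localization theorem (Remark~\ref{rem:dominance}). For constrained quadratic programs, Shin, Anitescu, and Zavala~\cite{SAZ} prove decay of sensitivity, at a slower rate, while allowing the active set to change. They divide a path of sources into pieces on which the solution is affine and telescope along it. We also telescope, but over the blocks of the source.

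Testing an equation against an exponentially weighted solution is the method of Combes--Thomas~\cite{CT} and Agmon~\cite{Agmon}; see~\cite{JNS} for block Jacobi matrices. Identity~\eqref{eq:upper} below is a discrete bilinear form of the IMS localization formula~\cite{CFKS}. The polarization step in~\eqref{eq:lower} is a familiar route to Wielandt's inequality, for which see~\cite{HJ}. What we add is the choice of two alternating weights, which we have not seen elsewhere. A single weight leaves an error term that must be estimated and absorbed, whereas for these two weights the error is zero.

\section{Alternating Weights for Block Tridiagonal Systems}
\label{sec:block}
This section bounds the response to a source in a single block. The hypothesis~\eqref{eq:source} below holds, in particular, when $Ax$ vanishes outside block $k$ and has norm at most $f$.

\begin{lemma}[Decay From a Single Source]
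\label{lem:decay}
Let $A$ be a real symmetric block tridiagonal matrix with $aI\preceq A\preceq\kappa aI$, where $a>0$ and $\kappa>1$, and set $\rho:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Suppose that a vector $x$, an index $k$, and a number $f\ge0$ satisfy
\begin{equation}
\label{eq:source}
\langle x_k,(Ax)_k\rangle\le f\|x_k\|,\qquad \langle x_s,(Ax)_s\rangle\le0\quad(s\ne k).
\end{equation}
Then $\|x_t\|\le(2/a)\rho^{|t-k|}f$ for every $t$.
\end{lemma}

\begin{proof}
Summing~\eqref{eq:source} gives $a\|x\|^2\le f\|x_k\|$, which settles $t=k$. After reversing the block order if necessary, we may assume $\ell:=t-k\ge1$. Put $c:=(\rho+\rho^{-1})/2$ and
\[
w_0:=1,\qquad w_j:=c\rho^{1-j}\quad(1\le j\le\ell),\qquad w_{\ell+1}:=cw_\ell.
\]
For $0\le j\le\ell$, give block $s=k+j$ the two weights $w_j$ and $w_{j+1}$. Call the one with even index $\varphi_s$ and the one with odd index $\psi_s$, and keep both constant for $s\le k$ and for $s\ge t$. For example, when $\ell=3$,
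\[
\begin{array}{c|cccc}
s&\le k&k+1&k+2&\ge k+3\\ \hline
\varphi_s&w_0&w_2&w_2&w_4\\
\psi_s&w_1&w_1&w_3&w_3
\end{array}
\]
Set $y_s:=\varphi_sx_s$ and $z_s:=\psi_sx_s$. We bound $\langle y,Az\rangle$ from both sides.

First,
\begin{equation}
\label{eq:upper}
\langle y,Az\rangle=\sum_s\varphi_s\psi_s\langle x_s,(Ax)_s\rangle\le cf\|x_k\|.
\end{equation}
Indeed, the two sides of the equality have the same diagonal terms. Their coefficients of $\langle x_s,A_{s,s+1}x_{s+1}\rangle$ differ by $(\varphi_{s+1}-\varphi_s)(\psi_{s+1}-\psi_s)$, which is zero because at most one weight changes at each step. The inequality follows from~\eqref{eq:source} and $\varphi_k\psi_k=c$.

Second, $4\langle y,Az\rangle=\langle y+z,A(y+z)\rangle-\langle y-z,A(y-z)\rangle$ and $\kappa=(1+\rho)^2/(1-\rho)^2$, so
\begin{equation}
\label{eq:lower}
\langle y,Az\rangle\ge\frac a4\bigl(\|y+z\|^2-\kappa\|y-z\|^2\bigr)=\frac{a}{(1-\rho)^2}\sum_s(\varphi_s-\rho\psi_s)(\psi_s-\rho\varphi_s)\|x_s\|^2.
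\end{equation}
For $k<s<t$, one weight is $\rho$ times the other, so the coefficient in the sum is zero. For $s\le k$, it is $(1-\rho c)(c-\rho)=(1-\rho^2)^2/(4\rho)>0$, and for $s\ge t$ it is $w_\ell^2$ times this number. Keeping only $s=k$ and $s=t$ and comparing with~\eqref{eq:upper} gives
\[
\frac{a(1+\rho)^2}{4\rho}\bigl(\|x_k\|^2+w_\ell^2\|x_t\|^2\bigr)\le cf\|x_k\|.
\]
If $x_k=0$, this forces $x_t=0$. Otherwise, the sum in parentheses is at least $2w_\ell\|x_k\|\|x_t\|$, and $w_\ell=c\rho^{1-\ell}$ yields
\begin{equation}
\label{eq:sharp}
\|x_t\|\le\frac{2\rho^\ell f}{a(1+\rho)^2}\le\frac2a\rho^\ell f.
\end{equation}
This proves the lemma.
\end{proof}

The proof explains the rate: $\rho$ is the ratio of two weights whose sum is $\sqrt\kappa$ times their difference, and at this ratio the intermediate blocks drop out of~\eqref{eq:lower}. The number $c$ is chosen to maximize the remaining coefficient $(1-\rho c)(c-\rho)$.

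Applied to solutions of linear systems, the lemma contains the inverse-block bound of \cite[Proposition~4.2]{ZL}. The first prefactor in~\eqref{eq:sharp} is smaller than the one stated there. It equals $(1+\sqrt\kappa)^2/(2a\kappa)$, the constant that~\cite{DMS} derives from the best uniform polynomial approximation of $1/x$.

\section{Localization and Evolution Analysis}
\label{sec:stability}
We now apply the lemma to input perturbations, one source block at a time. We then treat variation between adjacent scales, which is independent of the main theorem.

\subsection{Scale Localization Under Input Perturbations}
Let $\widetilde X=X+\delta X\ge0$ have the same number $m$ of selected scales as $X$, matched in increasing order, and keep the bases and parameters fixed. Let $\bh$ be the embedding minimizer for $X$. A tilde marks the corresponding quantities for $\widetilde X$, and $\delta Z:=\widetilde Z-Z$. Denote by $\Ichg$ the set of indices $t$ at which the two graphs have different edge sets, and define the effective source by
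\[
\bg:=\delta\bb-\delta\cA\,\bh.
\]

\begin{theorem}[Scale Localization With Arbitrary Active Sets]
\label{thm:main}
Suppose that $\kappa_2(\tA)\le\overline\kappa$ and that $\|\bg_t\|\le C_{\mathrm g}\|\delta X\|_F$ for $t\notin\Ichg$, where $\overline\kappa>1$ and $C_{\mathrm g}\ge0$. Set $\overline\rho:=(\sqrt{\overline\kappa}-1)/(\sqrt{\overline\kappa}+1)$. Then
\begin{equation}
\label{eq:main}
\|(\delta\bh)_t\|\le\frac{2C_{\mathrm g}}{\lambda_3}\,\frac{1+\overline\rho}{1-\overline\rho}\,\|\delta X\|_F+\frac{2}{\lambda_3}\sum_{k\in\Ichg}\overline\rho^{\,|t-k|}\|\bg_k\|,\qquad 1\le t\le m.
\end{equation}
\end{theorem}

\begin{proof}
Let $\bg^{(k)}$ agree with $\bg$ in block $k$ and vanish elsewhere. For $0\le k\le m$, let $\bh^{(k)}$ and $\br^{(k)}$ solve~\eqref{eq:kkt} with operator $\tA$ and source $\widetilde\bb-\sum_{j>k}\bg^{(j)}$. Then $\bh^{(m)}=\widetilde\bh$. Also $\bh^{(0)}=\bh$, because $\tA\bh-(\widetilde\bb-\bg)=\cA\bh-\bb$.

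For $1\le k\le m$, the difference $x:=\bh^{(k)}-\bh^{(k-1)}$ satisfies $\tA x=\bg^{(k)}+\br^{(k)}-\br^{(k-1)}$. Applying~\eqref{eq:monotone} in each block gives
\[
\langle x_s,(\tA x)_s\rangle\le\langle x_s,\bg^{(k)}_s\rangle,\qquad 1\le s\le m.
\]
Thus Lemma~\ref{lem:decay} applies with $f=\|\bg_k\|$, $\kappa=\overline\kappa$, and $a=\gamma_{\min}(\tA)\ge\lambda_3$. The $m$ differences sum to $\delta\bh$, so
\[
\|(\delta\bh)_t\|\le\frac2{\lambda_3}\sum_{k=1}^m\overline\rho^{\,|t-k|}\|\bg_k\|.
\]
For the terms with $k\notin\Ichg$, use the assumed bound on $\bg_k$ and $\sum_{j\in\mathbb Z}\overline\rho^{\,|j|}=(1+\overline\rho)/(1-\overline\rho)$. This gives~\eqref{eq:main}.
\end{proof}

Theorem~\ref{thm:main} is \cite[Theorem~5.7]{ZL} without the hypothesis that $\bh$ and $\widetilde\bh$ are interior. Its constants depend only on $\lambda_3$, $C_{\mathrm g}$, and $\overline\kappa$, so the estimate is uniform over any class of perturbations that shares these values. It also contains the common-active-set extension of \cite[Section~SM3.4]{ZL}. If only the interior case is wanted, the intermediate minimizers can be omitted: then $\tA\,\delta\bh=\bg$, and the lemma applies at once to the solution of $\tA x=\bg^{(k)}$.

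\begin{remark}[Diagonal dominance does not suffice]
\label{rem:dominance}
The block rows of $\tA$ are diagonally dominant with margin at least $\lambda_3$, which suggests an even more direct proof. However, a rate computed from these margins can be worse than $\overline\rho$. Take $p=d=2$, $\lambda_2=1$, and $m$ even, and let $W_t$ alternate between $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$. Every margin $\gamma_{\min}(\tA_{t,t})-\sum_{s\ne t}\|\tA_{t,s}\|_2$ then equals $\lambda_3$, so the resulting rate tends to one as $\lambda_3\to0$. On the other hand, pairing scales $2j-1$ and $2j$ and using $u^2+(u-v)^2\ge(u^2+v^2)/3$ gives $\tA\succeq I/3$. Since $\widetilde L_t\preceq nI$, we may take $\overline\kappa=3(5+\lambda_1n+\lambda_3)$. Hence $\overline\rho$ stays bounded away from one, uniformly in $m$.
\end{remark}

\subsection{Adjacent-Scale Embedding Increments}
Let $m\ge2$, and suppose that the embeddings satisfy~\eqref{eq:kkt}, as they do at any KKT point of pNMF. Write $\Delta Z_t:=Z_t-Z_{t-1}$ for $2\le t\le m$, and set $\Delta H_1=\Delta H_{m+1}=0$. Define
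\begin{gather*}
\mathcal R_t:=(\Delta W_t)^\top X-\bigl(W_t^\top W_t-W_{t-1}^\top W_{t-1}\bigr)H_{t-1}-\lambda_1H_{t-1}\Delta L_t,\\
\mu:=\min_{2\le t\le m}\gamma_{\min}(W_t^\top W_t)+2\lambda_2+\lambda_3,\qquad
\bsc:=\frac{\lambda_2}{\mu},\qquad
\rsc:=\frac{2\bsc}{1+\sqrt{1-4\bsc^2}},
\end{gather*}
with the convention $0^0=1$. The next statement is \cite[Theorem~5.3]{ZL}. We derive the recurrence~\eqref{eq:recurrence} as in that paper, and then sum it against the desired weights in place of applying a maximum principle.

\begin{theorem}[Weighted Bound on Embedding Increments]
\label{thm:increments}
For $2\le t\le m$,
\[
\|\Delta H_t\|_F\le\frac1{\mu\sqrt{1-4\bsc^2}}\sum_{k=2}^m\rsc^{|t-k|}\|\mathcal R_k\|_F.
\]
\end{theorem}

\begin{proof}
Put $u_k:=\|\Delta H_k\|_F$. For $2\le k\le m$, the residual difference $\br_k-\br_{k-1}$ is the vectorization of
\[
\bigl(W_k^\top W_k+(2\lambda_2+\lambda_3)I\bigr)\Delta H_k+\lambda_1(\Delta H_k)L_k-\lambda_2(\Delta H_{k-1}+\Delta H_{k+1})-\mathcal R_k.
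\]
By~\eqref{eq:monotone}, the Frobenius inner product of this matrix with $\Delta H_k$ is nonpositive. Since $L_k\succeq0$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:recurrence}
\mu u_k-\lambda_2(u_{k-1}+u_{k+1})\le\|\mathcal R_k\|_F,
\end{equation}
which also holds trivially when $u_k=0$. Multiply by $\rsc^{|t-k|}$ and sum over $2\le k\le m$. On the left, the coefficient of $u_s$, for $2\le s\le m$, is at least
\[
\mu\rsc^{|t-s|}-\lambda_2\bigl(\rsc^{|t-s-1|}+\rsc^{|t-s+1|}\bigr).
\]
This is zero for $s\ne t$, because $\lambda_2(1+\rsc^2)=\mu\rsc$. For $s=t$, it equals $\mu-2\lambda_2\rsc=\mu\sqrt{1-4\bsc^2}$. As every $u_s$ is nonnegative, the bound follows.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
Scale localization in pNMF follows from two properties of a pair of weight sequences. Because they never change at the same step, they introduce no coupling error. Because their ratio is $\overline\rho^{\,\pm1}$ between the source and the target, the intermediate scales vanish from the lower bound. This recovers the localization theorem of Zhang and Li with its rate and constants, without approximation theory. Since the argument needs only a sign condition in each block, it remains valid when the perturbation changes the active set.

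\end{document}
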